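# Checking Efficiency Guarantees in Compact Multi-objective Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-objective coordination ratio describes the vectors of efficiency ratios that all pure Pareto-Nash equilibria of a game achieve. We determine the cost of checking one such vector in a compact game whose evaluations are written in binary. The problem is $\Pi_2^p$-complete with two objectives and $\Pi_3^p$-complete with three or more, even if the agents do not interact. For non-interacting agents, and more generally for bounded treewidth, checking up to any constant factor is NP-complete with two objectives and $\Sigma_2^p$-complete with any fixed larger number. For bounded treewidth and a fixed number of objectives, there is an approximation scheme if the trade-offs between efficient outcomes have a known polynomial bound.

## 1 Introduction

A decision that affects income, health and natural resources at once is naturally evaluated by a vector. Multi-objective (MO) games [18] keep such vectors unaggregated, and predict only that nobody plays a Pareto-dominated response. The resulting equilibria can be socially wasteful. Ismaili [10, 11] measures the waste by the multi-objective coordination ratio (MO-CR), a vectorial version of the price of anarchy [14]. For a fixed number of objectives, he computes it in polynomial time from a normal form. For compact representations, he reduces its approximation to that of two sets of outcomes.

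A game with many agents is too large to write in normal form, and its analyst may not need the whole MO-CR. She may only want to know whether one claimed vector of ratios is valid. *How hard is it to check a single efficiency guarantee?* We answer this for every number $d\ge2$ of objectives, both exactly and approximately. In all our hard instances, every action-profile is an equilibrium. The difficulty comes from having to compare each equilibrium with an exactly efficient outcome.

Section 2 gives the classification. Section 3 applies it to the approximation method of [10, 11], and Section 4 gives the algorithms. Earlier work is discussed next to the results it concerns, and the proofs are in the appendix. We first fix notation.

There are $n$ agents and $d$ objectives. Agent $i$ has a finite action-set $A^i$ and an evaluation $v^i:A\to\mathbb Z_{>0}^d$ to maximize, where $A=\prod_iA^i$. We write $y\succsim x$ if $y_k\ge x_k$ for all $k$, and $y\succ x$ if moreover $y\ne x$. The $\succ$-maximal elements of a set $X$ form $\mathrm{EFF}[X]$. The product $\rho\star z$ and the quotient $y/\rho$ are componentwise.

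A profile $a$ is a *Pareto-Nash equilibrium*, written $a\in\mathrm{PN}$, if no agent $i$ has an action $b^i$ with $v^i(b^i,a^{-i})\succ v^i(a)$. With $u=\sum_iv^i$, the outcomes, the equilibrium outcomes and the efficient outcomes are
$$\mathcal A=u(A),\qquad \mathcal E=u(\mathrm{PN}),\qquad \mathcal F=\mathrm{EFF}[\mathcal A].$$

**Definition 1 (MO-CR [10]).** For finite sets $E,F$ of positive vectors, let
$$R[E,F]=\{\rho\in\mathbb R_+^d\mid \forall y\in E,\ \exists z\in F,\ y\succsim\rho\star z\}.$$
The *guaranteed ratios* of a game form the set $R=R[\mathcal E,\mathcal F]$, and its MO-CR is $\mathrm{EFF}[R]$. Given $\rho$, we call $z\in\mathcal F$ a *witness* for $y$ if $y\succsim\rho\star z$.

**Definition 2 (Representations).** A *compact game* is given by its listed action-sets and a Boolean circuit that outputs the evaluations in binary. A *graphical game* [12] is the special case where $v^i$ is given as a table indexed by the actions of a set $N_i\ni i$ of agents. Its *width* is the treewidth of the graph obtained by making every $N_i$ a clique. It is *solitary* if $N_i=\{i\}$ for all $i$, in which case its width is $0$.

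We write $L$ for the length of the representation, so that $\mathcal A\subseteq[1,2^L]^d$.

**Example 1 (Two firms that ignore each other).** One firm chooses between the evaluations $(1,3)$ and $(3,1)$. Another chooses among $(98,98)$, $(96,10000)$ and $(10000,96)$. All six profiles are equilibria. The outcomes $(99,101)$ and $(101,99)$ are dominated by $(99,10001)$ and $(10001,99)$. So every efficient outcome exceeds $10000$ on some objective, and every guaranteed ratio has a component below $1.01\%$.

Now give the first firm a third action, worth $(2,2)$. Each new outcome lies within about $1\%$ of an old one. However, $(100,100)$ is efficient, and the ratio $(99\%,99\%)$ becomes guaranteed.

## 2 The Complexity of the Multi-objective Coordination Ratio

**Definition 3 (Checking a guarantee).** The input is a game and a positive rational vector $\rho$. The problem $\mathrm{Exact}$ asks whether $\rho\in R$. For a fixed rational $\gamma>1$, the problem $\mathrm{Gap}_\gamma$ requires the answer yes if $\rho\in R$, and the answer no if $\rho/\gamma\notin R$.

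As usual for promise problems, $\mathrm{Gap}_\gamma$ belongs to a class if some language of that class separates its yes-instances from its no-instances. Hardness is under polynomial-time many-one reductions.

A guarantee has three quantifiers: *for every* equilibrium, *there is* a suitable outcome that *no* outcome dominates. With one objective, they reduce to comparing a minimum with a maximum. Each of the next two objectives makes one more alternation necessary.

**Theorem 1 (Exact guarantees).** *For compact games, $\mathrm{Exact}$ is $\Pi_2^p$-complete if $d=2$. It is $\Pi_3^p$-complete for every fixed $d\ge3$, and when $d$ is part of the input. Hardness holds for solitary games with at most eight actions per agent.*

For $d=3$ the reduction always uses the ratio $(1,1,\frac12)$. It also shows that deciding whether this vector belongs to the MO-CR itself is $\Pi_3^p$-hard.

The outcomes of a solitary game form a Minkowski sum, and nothing forces the agents to make consistent choices. The proof overcomes this with a *unanimity gadget* (Lemma 4). Every agent chooses a mode. Profiles in which the modes disagree are automatically efficient, so they are their own witnesses, and they have no effect on the others. Only the unanimous profiles can violate the guarantee, and they encode the quantifiers.

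**Theorem 2 (Approximate guarantees).** *Fix $\gamma>1$. For solitary games, and for graphical games of any fixed maximum width, $\mathrm{Gap}_\gamma$ is*

1. *NP-complete if $d=2$;*
2. *$\Sigma_2^p$-complete for every fixed $d\ge3$;*
3. *$\Pi_3^p$-complete if $d$ is part of the input.*

*For unrestricted graphical or compact games, items 2 and 3 are unchanged, and the case $d=2$ is $\Delta_2^p$-complete.*

Here $\Delta_2^p=\mathrm P^{\mathrm{NP}}$. The reductions give much more than a constant gap. For any integer $T\ge3$ written in binary, they produce a game in one of the following two cases:
$$\text{(Yes)}\ \ (1-\tfrac1T,\dots,1-\tfrac1T)\in R,\qquad\quad\text{(No)}\ \ \min_k\rho_k\le\tfrac1T\ \text{ for all }\rho\in R.\tag{1}$$

The table collects the results. Entries below the first row are completeness results.

| Objectives | Exact, solitary or bounded width | Gap, solitary or bounded width | Exact, unrestricted | Gap, unrestricted |
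|---|---|---|---|---|
| $d=1$ | in P | in P | in $\Delta_2^p$ | in $\Delta_2^p$ |
| $d=2$ | $\Pi_2^p$ | NP | $\Pi_2^p$ | $\Delta_2^p$ |
| fixed $d\ge3$ | $\Pi_3^p$ | $\Sigma_2^p$ | $\Pi_3^p$ | $\Sigma_2^p$ |
| $d$ in the input | $\Pi_3^p$ | $\Pi_3^p$ | $\Pi_3^p$ | $\Pi_3^p$ |

We know of no earlier hardness result for checking the MO-CR of a compact game. For single-objective graphical games, pure equilibria are NP-hard to find in general and tractable at bounded width [4, 8]. The closest source of higher-level hardness is fair division, where the existence of an efficient and envy-free allocation is $\Sigma_2^p$-complete [3, 13]. There too, efficiency hides a universal quantifier. Those reductions use an unbounded number of criteria, one per agent, whereas three suffice here to reach the third level.

## 3 Application to Approximation Schemes

Following [11], a finite set $R'\subseteq R$ is a *$\gamma$-covering* if every $\rho\in R$ satisfies $\gamma\rho'\succsim\rho$ for some $\rho'\in R'$. Looking for such a $\rho'$ decides $\mathrm{Gap}_\gamma$. When $\mathcal E\neq\emptyset$, the single vector $(2^{-L},\dots,2^{-L})$ is a $2^{2L}$-covering. Up to the constant in the exponent, polynomial time cannot do better.

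**Corollary 1.** *There is a constant $c>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes a $2^{cL}$-covering for all solitary games with two objectives and at most three actions per agent.*

The method of [10, Lemma 1 and Theorem 2] has two phases. The first must supply sets $E$ and $F$ such that:

- every $y\in\mathcal E$ weakly dominates a member of $E$, and every $y'\in E$ satisfies $(1+\varepsilon_1)y'\succsim y$ for some $y\in\mathcal E$;
- every $z'\in F$ weakly dominates a member of $\mathcal F$, and every $z\in\mathcal F$ satisfies $(1+\varepsilon_2)z\succsim z'$ for some $z'\in F$.

The second phase computes $\mathrm{EFF}[R[E,F]]$, in polynomial time for fixed $d$. This set is a $(1+\varepsilon_1)(1+\varepsilon_2)$-covering. For graphical games, [10] suggests carrying out the first phase with approximate junction-tree algorithms [6].

By Corollary 1, the first phase has no polynomial-time implementation unless $\mathrm P=\mathrm{NP}$, even on a graph with no edges. The obstacle is $F$, since Lemma 2 below supplies $E$ after rescaling. An approximate Pareto set in the sense of [16] need only *nearly dominate* each efficient outcome. The set $F$ must contain, for each efficient outcome, a vector *nearly dominated by* it. In Example 1, an approximate Pareto set may represent $(100,100)$ by $(99,10001)$, whereas $F$ may not.

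## 4 Computation of the MO-CR

### 4.1 Computation for Two Objectives

A witness for $y$ is an efficient outcome below $w=y/\rho$. In the plane, its existence depends on two numbers. For a finite set $X$ of positive vectors, put
$$\alpha_X(w)=\max\{x_1\mid x\in X,\ x_2>w_2\},\qquad \beta_X(w)=\max\{x_2\mid x\in X,\ x_1>w_1\},$$
with $\max\emptyset=0$.

**Lemma 1.** *Let $d=2$. Some $z\in\mathcal F$ satisfies $w\succsim z$ if and only if some $x\in\mathcal A$ satisfies $x_1>\alpha_{\mathcal A}(w)$ and $x_2>\beta_{\mathcal A}(w)$.*

The second condition does not mention efficiency. This is why two objectives are easier than three.

### 4.2 Computation for Games of Bounded Width

The next lemma combines standard ideas: variable elimination [4, 5], trimming on a logarithmic grid [6, 16], and keeping one objective exact [9].

**Lemma 2 (Sketches).** *Fix $d$ and a maximum width. Let $X$ be $\mathcal A$ or $\mathcal E$, let $k$ be an objective, and let $\theta=1+1/t$ for an integer $t\ge1$. In time polynomial in $L$ and $t$, one can compute $\tilde X\subseteq X$ in which every $x\in X$ has a representative $\tilde x$ with*
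$$\theta x\succsim\tilde x\succsim x/\theta\qquad\text{and}\qquad\tilde x_k\ge x_k.$$

Without trimming, the same procedure lists $\mathcal A$ and $\mathcal E$ in pseudo-polynomial time (see also [11]). So for fixed $d$ and bounded width, our hardness results need the binary encoding, as for Knapsack. Unlike for Knapsack, the pseudo-polynomial algorithm yields no approximation in general.

It does yield one if we exclude what happens in Example 1, where a loss of $1\%$ on one objective buys a factor of $100$ on the other. The following is a multiplicative form of Geoffrion's proper efficiency [7].

**Definition 4 (Bounded trade-offs).** An integer $\tau\ge1$ *bounds the trade-offs* of a game if, for all $z,z'\in\mathcal F$ and $\lambda\ge1$, the inequality $z'\succsim z/\lambda$ implies $\lambda^\tau z\succsim z'$.

> **Algorithm 1: A covering under bounded trade-offs**
>
> **Input:** a graphical game with $\mathcal E\ne\emptyset$, a trade-off bound $\tau$, and $\varepsilon\in(0,1]$.
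>
> 1. Set $\theta=1+1/\lceil(4\tau+8)/\varepsilon\rceil$, and compute sketches $\tilde{\mathcal E}$ and $\tilde{\mathcal A}$.
> 2. Let $F$ consist of the $x\in\tilde{\mathcal A}$ such that every $x'\in\tilde{\mathcal A}$ with $x'\succsim x/\theta$ satisfies $\theta^{2\tau+1}x\succsim x'$.
> 3. Return $\theta^{-(2\tau+3)}\,\mathrm{EFF}[R[\tilde{\mathcal E},F]]$, using [10, Algorithm 1].

**Theorem 3 (Approximation scheme).** *Fix $d$ and a maximum width. If $\mathcal E\neq\emptyset$ and $\tau$ bounds the trade-offs, then Algorithm 1 returns a $(1+\varepsilon)$-covering in time polynomial in $L$, $\tau$ and $1/\varepsilon$. For $d\ge2$, no algorithm achieves this in time polynomial in $L$, $\log\tau$ and $1/\varepsilon$, unless $\mathrm P=\mathrm{NP}$.*

## 5 Prospects

Each of our hard solitary games has an agent with at least three actions. We do not know the classification for solitary games with two actions per agent, or for mixed equilibria. Example 1 also raises a modelling question: is there a variant of the MO-CR that keeps its scaling properties and is stable under small changes of the outcome sets?

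## Appendix A: Proofs

A *cell of ratio* $\kappa>1$ is a box $\prod_k[\kappa^{j_k},\kappa^{j_k+1})$ with integers $j_k\ge0$. At most $(1+L/\log_2\kappa)^d$ cells meet $[1,2^L]^d$.

### A.1 Lemma 1 and the Upper Bounds for Compact Games

**Proof of Lemma 1.** Write $\alpha=\alpha_{\mathcal A}(w)$ and $\beta=\beta_{\mathcal A}(w)$. Let $z\in\mathcal F$ with $w\succsim z$. If $z_1\le\alpha$, then $\alpha>0$, and an outcome $x$ attaining $\alpha$ has $x_1\ge z_1$ and $x_2>w_2\ge z_2$. This contradicts efficiency. So $z_1>\alpha$, and symmetrically $z_2>\beta$.

Conversely, let $x\in\mathcal A$ have $x_1>\alpha$ and $x_2>\beta$, and take $z\in\mathcal F$ with $z\succsim x$. Then $z_1>\alpha$ forces $z_2\le w_2$, and $z_2>\beta$ forces $z_1\le w_1$. ∎

Since the action-sets are listed, membership in $\mathrm{PN}$ can be tested in polynomial time.

**Any $d$.** We have $\rho\in R$ if and only if
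$$\forall a\ \exists b\ \forall c:\quad a\notin\mathrm{PN}\ \text{ or }\ \big(u(a)\succsim\rho\star u(b)\text{ and }u(c)\not\succ u(b)\big).$$
So $\mathrm{Exact}$, and hence $\mathrm{Gap}_\gamma$, is in $\Pi_3^p$.

**Exact, $d\le2$.** For $d=1$, an NP oracle decides whether $\mathcal E$ is empty, and finds $\min\mathcal E$ and $\max\mathcal A$ by binary search. This gives $\Delta_2^p$.

For $d=2$, binary search likewise finds $\alpha_{\mathcal A}(w)$ and $\beta_{\mathcal A}(w)$. By Lemma 1, one more query decides whether an efficient outcome lies below $w$. To refute $\rho\in R$, guess an equilibrium $a$ and run this test on $w=u(a)/\rho$. Hence $\mathrm{Exact}\in\mathrm{coNP}^{\mathrm{NP}}=\Pi_2^p$.

**Gap, fixed $d$.** Guess a list of at most $(1+L/\log_2\gamma)^d$ profiles. Verify in coNP that their outcomes are efficient, and that every $y\in\mathcal E$ satisfies $y\succsim(\rho/\gamma)\star z$ for a listed outcome $z$. Acceptance implies $\rho/\gamma\in R$. If $\rho\in R$, a list with one efficient outcome from each cell of ratio $\gamma$ that meets $\mathcal F$ is accepted. So $\mathrm{Gap}_\gamma\in\Sigma_2^p$.

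**Gap, $d=2$.** Use NP queries to find the cells of ratio $\gamma$ that meet $\mathcal E$. For each one, with lower corner $x$, test as above whether an efficient outcome lies below $\gamma x/\rho$. Accept if all tests succeed. Every $y$ in that cell satisfies $\gamma x\succsim y\succsim x$. So $\rho\in R$ implies acceptance, and acceptance implies $\rho/\gamma\in R$. Hence $\mathrm{Gap}_\gamma\in\Delta_2^p$.

### A.2 Bounded Width: Lemma 2, Membership in NP, and Theorem 3

**Proof of Lemma 2.** Define set-valued tables by $M_i(a^{N_i})=\{v^i(a)\}$. If $X=\mathcal E$, replace an entry by $\emptyset$ whenever $a^i$ is a dominated response, which depends only on $a^{N_i}$. With Minkowski sums,
$$X=\bigcup_{a\in A}\ \sum_iM_i(a^{N_i}).$$
Let $\omega$ be the maximum width, and compute an elimination order of width at most $\omega$ [2]. For each agent in this order, add the tables that involve the agent, two at a time, and then take the union over the agent's actions. Finally add the remaining tables. This evaluates $X$ in fewer than $2n$ steps, and every table involves at most $\omega+1$ agents.

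After each step, trim every entry of the new table: in each cell of ratio $\kappa=1+1/(4nt)$, keep just one vector, with largest $k$-th component. Entries then have size $O((ntL)^d)$, so the time is polynomial.

After $s$ steps, each entry is a subset of the exact entry. Moreover, each exact vector has a representative within a factor $\kappa^s$ on every component, with a $k$-th component at least as large. Indeed, unions and sums of positive vectors preserve these properties, and trimming costs one more factor $\kappa$. We conclude because $\kappa^{2n}\le e^{1/(2t)}\le\theta$. ∎

For $d=1$, keeping only the minimum or the maximum of each entry gives $\min\mathcal E$ and $\max\mathcal A$, or shows that $\mathcal E=\emptyset$. So $\mathrm{Exact}\in\mathrm P$.

**Gap is in NP for $d=2$.** Choose $\theta$ with $\theta^2\le\gamma$. Compute a sketch $\tilde{\mathcal E}$, and let $\tilde{\mathcal A}$ be the union of the sketches of $\mathcal A$ for $k=1$ and $k=2$. For every $w$,
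$$\alpha_{\mathcal A}(\theta w)\le\alpha_{\tilde{\mathcal A}}(w)\le\alpha_{\mathcal A}(w).\tag{2}$$
The right inequality holds because $\tilde{\mathcal A}\subseteq\mathcal A$. For the left one, an outcome $x$ with $x_2>\theta w_2$ has a representative with $\tilde x_2>w_2$ and $\tilde x_1\ge x_1$. The same inequalities hold for $\beta$.

For each $\tilde y\in\tilde{\mathcal E}$, put $w=\tilde y/\rho$ and guess a profile. Check that its outcome $x$ satisfies $x_1>\alpha_{\tilde{\mathcal A}}(w)$ and $x_2>\beta_{\tilde{\mathcal A}}(w)$.

If $\rho\in R$, such profiles exist, by Lemma 1, (2) and $\tilde{\mathcal E}\subseteq\mathcal E$. Conversely, suppose they exist, and let $y\in\mathcal E$ have representative $\tilde y$. By Lemma 1 and (2), some efficient outcome lies below $\theta\tilde y/\rho$, hence below $\theta^2y/\rho$. So $\rho/\gamma\in R$. ∎

**Proof of Theorem 3.** The implication in Definition 4 extends to all $z'\in\mathcal A$, by passing to an efficient outcome above $z'$. We use two facts.

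(i) *The representative $\tilde z$ of each $z\in\mathcal F$ belongs to $F$.* If $x'\in\tilde{\mathcal A}$ and $x'\succsim\tilde z/\theta$, then $x'\succsim z/\theta^2$. So $\theta^{2\tau+1}\tilde z\succsim\theta^{2\tau}z\succsim x'$.

(ii) *Each $x\in F$ satisfies $\theta^{2\tau+2}x\succsim z$ for some $z\in\mathcal F$.* Take $z\in\mathcal F$ with $z\succsim x$. Then $\tilde z\succsim x/\theta$, so $\theta^{2\tau+2}x\succsim\theta\tilde z\succsim z$.

By (i) and $\tilde{\mathcal E}\subseteq\mathcal E$, every $\rho\in R$ has $\rho/\theta\in R[\tilde{\mathcal E},F]$. Conversely, let $\rho'\in R[\tilde{\mathcal E},F]$ and $y\in\mathcal E$. By (ii), there are $x\in F$ and $z\in\mathcal F$ with
$$y\succsim\tilde y/\theta\succsim\rho'\star x/\theta\succsim\theta^{-(2\tau+3)}\rho'\star z.$$
So the output is a $\theta^{2\tau+4}$-covering, and $\theta^{2\tau+4}\le e^{\varepsilon/2}\le1+\varepsilon$. All steps take polynomial time.

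Finally, $\tau=L2^L$ bounds the trade-offs of every game. Indeed, if $z\ne z'$ are efficient and $z'\succsim z/\lambda$, then $z_k\ge z'_k+1$ for some $k$. So $\lambda\ge1+2^{-L}$ and $\lambda^\tau\ge2^L$. A running time polynomial in $\log\tau$ would therefore put $\mathrm{Gap}_2$ in P for solitary games. This problem is NP-hard by Section A.5. ∎

### A.3 Two Tools for the Lower Bounds

A *form* is an affine function of a bit vector, with integer coefficients written in binary. The first tool is the usual quantified version of Subset Sum (see [1] for the second level).

**Lemma 3.** *Given forms $f,g,h$, deciding the following sentences is hard for the classes shown.*

- *(a) $\exists\eta:\ g(\eta)=0$, for NP.*
- *(b) $\forall\xi\,\exists\eta:\ f(\xi)=g(\eta)$, for $\Pi_2^p$.*
- *(c) $\forall\xi\,\exists\eta\,\forall\zeta:\ f(\xi)+g(\eta)\ne h(\zeta)$, for $\Pi_3^p$, and for $\Sigma_2^p$ when $\xi$ is empty.*

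**Proof.** For 3-CNF formulas $\varphi$, the sentences $\exists\eta\,\varphi$, $\ \forall\xi\exists\eta\,\varphi$, $\ \forall\xi\exists\eta\forall\zeta\,\neg\varphi$ and $\exists\eta\forall\zeta\,\neg\varphi$ are complete for these four classes respectively [19, 20]. The number $n_j$ of true literals in clause $j$ is a form. Comparing digits in base 6, $\varphi$ holds if and only if there are bits $s_j,s'_j$ with
$$\textstyle\sum_j6^j(n_j+s_j+s_j')=3\sum_j6^j.$$
Add these bits to the innermost quantifier block, and group the terms by block. ∎

The second tool starts from the classical encoding of a number $s$ by the pair $(s,-s)$ [17].

**The unanimity gadget.** We are given $r\le4$ forms
$$f_j(\chi)=f_{j0}+\sum_{i=1}^pf_{ji}\chi_i\qquad(1\le j\le r)$$
on a common vector $\chi\in\{0,1\}^p$ with $p\ge1$. We are also given an integer $D\ge0$ and integer *lifts* $e_1,\dots,e_r\in[0,D]$. Put $B=\sum_{j,i}|f_{ji}|$ and $\Lambda=2B+D+1$.

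There are $n=p+1$ agents, numbered from $0$. Every agent $i$ chooses a *mode* $\mu_i\in\{1,\dots,r\}$, and every agent $i\ge1$ also chooses the bit $\chi_i$. Their *scores* are
$$s^0=f_{\mu_00}-\Lambda\,2^{\mu_0}\sum_{i=1}^p32^i,\qquad s^i=f_{\mu_ii}\,\chi_i+\Lambda\,2^{\mu_i}32^i\quad(i\ge1).$$
On objectives 1 and 2, agent $i$ receives $(K/n+s^i,\ K/n-s^i)$, and agent $0$ receives $(e_{\mu_0},e_{\mu_0})$ in addition. Here $K$ is a multiple of $n$ large enough to make all evaluations positive. The game is solitary, each agent has at most $2r$ actions, and all numbers have polynomial length.

Write $s(a)=\sum_is^i$ and $e(a)=e_{\mu_0}$. The outcome of $a$ begins with $(K+e(a)+s(a),\ K+e(a)-s(a))$. Hence
$$b\text{ is at least as good as }a\text{ on objectives 1 and 2}\iff|s(b)-s(a)|\le e(b)-e(a).\tag{3}$$
A profile is *unanimous* if all agents choose the same mode.

**Lemma 4 (Unanimity).**

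1. *A profile unanimous in mode $j$ has score $s(a)=f_j(\chi)$.*
2. *If $|s(a)-s(b)|\le D$, then $a$ and $b$ are both unanimous, or every agent has the same mode in $a$ as in $b$.*
3. *Two actions of one agent are incomparable on objectives 1 and 2, unless they have the same mode and the same score.*

**Proof.** Item 1 follows by cancellation. For item 2, $s(a)$ differs by at most $B$ from
$$\textstyle\Lambda\sum_{i\ge1}32^i(2^{\mu_i}-2^{\mu_0}).$$
Since $\Lambda>2B+D$, this expression takes the same value for the modes $\mu$ of $a$ and the modes $\mu'$ of $b$. Corresponding coefficients differ by at most $28<32$. So, reducing modulo successive powers of 32,
$$2^{\mu_i}-2^{\mu_0}=2^{\mu_i'}-2^{\mu_0'}\qquad\text{for all }i.$$
If all these differences vanish, both profiles are unanimous. Otherwise one is nonzero, and a nonzero difference of two powers of two determines both exponents. So $\mu_0=\mu'_0$, and then $\mu=\mu'$.

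For item 3, the criterion (3) also applies to one agent's evaluations, with lift $0$ for $i\ge1$. Actions in different modes have scores more than $D$ apart. Actions in the same mode have the same lift. ∎

Suppose that the evaluations on any further objectives depend only on the modes. Then Lemma 4 and (3) give:

> **(U)** Every profile is an equilibrium. Every non-unanimous profile is efficient. A profile that dominates a unanimous profile is unanimous.

The first claim follows from item 3, and the last from item 2. For the second, a profile at least as good as a non-unanimous one has the same modes. It therefore has the same lift, the same score by (3), and the same outcome.

### A.4 Hardness in Theorem 1

In both reductions all components of $\rho$ are at most $1$. So an efficient outcome is its own witness.

**Two objectives.** Take a sentence of type (b). Apply the gadget with $\chi=(\xi,\eta)$, the forms $f_1=f$ and $f_2=g$, and the lifts $e_1=0$ and $e_2=D=2B+1$. Take $K>2B(D+1)$, and let $\rho=(\rho_0,\rho_0)$, where
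$$1/\rho_0=1+(D+\tfrac12)/K.$$
By (3), the profiles unanimous in mode 2 are efficient. They dominate those unanimous in mode 1, since $|f-g|\le2B<D$. By (U), it remains to decide whether each outcome
$$y=(K+f(\xi),\ K-f(\xi))$$
of unanimous mode 1 has a witness.

We have $y_k/\rho_0=y_k+(D+\frac12)(1\pm f(\xi)/K)$, whose integer part is $y_k+D$ by the choice of $K$. Outcomes are integral, so
$$y\succsim\rho\star u(b)\iff y+(D,D)\succsim u(b)\iff|s(b)-f(\xi)|\le D-e(b).$$
By Lemma 4, such a profile $b$ is unanimous. It is then efficient exactly when its mode is 2, in which case the condition reads $g(\eta)=f(\xi)$. So $\rho\in R$ if and only if the sentence is true.

**Three objectives.** Take a sentence of type (c), and an integer $C\ge1$ that bounds $|f+g|$ and $|h|$. Let $\langle\xi\rangle=(2C+1)\sum_i2^i\xi_i$, so that distinct vectors $\xi$ have codes more than $2C$ apart. Apply the gadget with $\chi=(\xi,\eta,\zeta)$, $D=C+1$, and the following four modes.

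| Mode | Name of a unanimous profile | Form | Lift | Level |
|---|---|---|---|---|
| 1 | question | $\langle\xi\rangle$ | $C$ | 1 |
| 2 | answer | $\langle\xi\rangle+f(\xi)+g(\eta)$ | $0$ | 2 |
| 3 | refutation | $\langle\xi\rangle+h(\zeta)$ | $0$ | 4 |
| 4 | lid | $\langle\xi\rangle$ | $C+1$ | 1 |

On objective 3, each agent $i\ge1$ receives $1$. Agent $0$ receives $n\ell-(n-1)$, where $\ell$ is the level of its mode. Thus $u_3=n\ell$. Let $\rho=(1,1,\frac12)$.

By (U), we need only compare unanimous profiles with one another. Using (3):

- Refutations are efficient, since only they have the top level and they all have the same lift.
- Lids are efficient, since only they have the top lift and they all have the same level.
- A question is dominated by the lid with the same $\xi$.
- An answer is dominated exactly when some refutation has the same score. Since $|f+g-h|\le2C$, equal scores force equal vectors $\xi$. So the answer $(\xi,\eta)$ is efficient if and only if $f(\xi)+g(\eta)\ne h(\zeta)$ for all $\zeta$.

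A dominated answer $y$ equals $\rho\star z$ for the refutation $z$ that dominates it, so it has a witness. Only the questions remain.

A witness for the question $\xi$ comes from an efficient profile $b$ of level at most 2 with
$$|s(b)-\langle\xi\rangle|\le C-e(b).$$
By Lemma 4, $b$ is unanimous. Efficiency excludes questions, the level excludes refutations, and the lift excludes lids. So $b$ is an answer $(\xi',\eta)$, and then the inequality holds exactly when $\xi'=\xi$. Therefore $\rho\in R$ if and only if every $\xi$ has an efficient answer, that is, if and only if the sentence is true.

Moreover, no $\rho'\succ\rho$ is guaranteed. If $\rho'_k>1$ for $k=1$ or $k=2$, an outcome with least $k$-th component has no witness. If $\rho_3'>\frac12$, a question has none. So $\rho$ belongs to the MO-CR exactly when the sentence is true.

For $d>3$, add constant objectives and give them ratio $1$. With Section A.1, this proves Theorem 1. ∎

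### A.5 Hardness in Theorem 2, and Corollary 1

Each reduction establishes the alternative (1). Taking $T>\gamma+1$ and $\rho=(1-\frac1T,\dots,1-\frac1T)$ then gives an instance of $\mathrm{Gap}_\gamma$. Adding constant objectives preserves (1).

**Solitary games with two objectives.** Take a sentence of type (a), with $g(\eta)=g_0+\sum_{i=1}^pg_i\eta_i$, and put $B=\sum_{i\geq0}|g_i|$. The minimum $g^-$ and the maximum $g^+$ of $g$ are easy to compute. We may assume $g^-\le0\le g^+$, since otherwise the sentence is false and we can replace $g$ by $2\eta_1-1$. Put
$$K=T(p+2)(B+1),\qquad G=T(K+B)+B.$$
Agent $i\ge1$ chooses $\eta_i$ and receives $(B+1+g_i\eta_i,\ B+1-g_i\eta_i)$. Agent $0$ chooses one of three base vectors:
$$\text{centre }(K,K),\qquad\text{left }(K-g^+-1,\ G),\qquad\text{right }(G,\ K+g^--1).$$
It receives that vector plus $(g_0,-g_0)-p(B+1)(1,1)$. All evaluations are positive and no action is dominated, so every profile is an equilibrium. The outcome is the base vector plus $(g(\eta),-g(\eta))$.

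Outcomes with the same base do not dominate one another. Since $G-B>K+B$, all left and right outcomes are efficient. The largest first component of a left outcome is $K-1$, so left outcomes dominate exactly the centre outcomes with $g(\eta)\le-1$. Symmetrically, right outcomes dominate exactly those with $g(\eta)\ge1$. Thus a centre outcome is efficient if and only if $g(\eta)=0$.

If the sentence is true, $(K,K)$ is a witness for every centre outcome at ratio $1-B/K\ge1-1/T$ on both objectives. So (Yes) holds. If it is false, every efficient outcome has a component at least $G-B=T(K+B)$, while centre outcomes are at most $K+B$ on both. So (No) holds.

**Proof of Corollary 1.** In this game, only the six entries of agent $0$ depend on $T$. So $L\le L_0+O(\log T)$, where $L_0$ is polynomial in the length of the sentence. Take $T=2^{L_0}$. Then $L=O(L_0)$, and $2^{cL}<T-1$ for a small absolute constant $c>0$. A $2^{cL}$-covering therefore separates (Yes) from (No). ∎

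**Solitary games with three or more objectives.** Take a sentence of type (c). Apply the gadget with $\chi=(\xi,\eta,\zeta)$, the two forms $f_1=f+g$ and $f_2=h$, and $D=e_1=e_2=0$. Take $K\ge2T\max_a|s(a)|$. Then any two outcomes have ratio at least $1-1/T$ on objectives 1 and 2. Add the following objectives.

- On objective 3, every agent receives $1$ in mode 1 and $nT$ in mode 2.
- For each bit $\xi_i$ there are two objectives, $(i,0)$ and $(i,1)$. The agent who chooses $\xi_i$ receives $nT$ on objective $(i,\xi_i)$, in either mode. All other evaluations on these objectives equal $1$.

If $\xi$ is empty, then $d=3$. Two actions with the same mode and score have equal or incomparable evaluations. So, by Lemma 4, every profile is an equilibrium.

Call a profile *low* if it is unanimous in mode 1. Low profiles have $u_3=n$, and all others have $u_3\ge nT$. A profile that dominates a low one has the same score, by (3), and the same $\xi$, by the added objectives. It is unanimous by Lemma 4. Its mode is 2, since otherwise the two outcomes would be equal. Conversely, any profile unanimous in mode 2 with the same score and the same $\xi$ dominates the low one. Hence a low profile is efficient if and only if its bits $\xi,\eta$ satisfy $f(\xi)+g(\eta)\ne h(\zeta)$ for all $\zeta$.

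Suppose the sentence is true. Compare any outcome with an efficient low outcome that has the same $\xi$. The ratio is at least $1-1/T$ on objectives 1 and 2, and at least $1$ on the others. So (Yes) holds.

Suppose it is false, and let $y$ be a low outcome whose $\xi$ has no efficient low profile. An efficient outcome $z$ is either not low, or has $\xi'_i\ne\xi_i$ for some $i$. On objective 3 or $(i,\xi'_i)$ respectively, $y$ has value $n$ and $z$ has value at least $nT$. So (No) holds.

This gives $\Sigma_2^p$-hardness for $d=3$, and $\Pi_3^p$-hardness when $d$ is part of the input.

**Graphical games with two objectives.** Krentel [15] proved that it is $\Delta_2^p$-complete to decide whether a formula has a satisfying assignment and the lexicographically largest one ends in $1$. Modify the formula so that the all-zero assignment satisfies it, and convert it to 3-CNF with the auxiliary variables placed last. The question becomes whether a given variable $x_j$ equals $1$ in the lexicographically largest satisfying assignment $x^*$ of a satisfiable 3-CNF formula on $x_1,\dots,x_p$.

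Create one agent per variable, who chooses its value and always receives $(1,1)$. Add one *observer* per clause and one per variable, each with a single action. Every profile is then an equilibrium. Each observer receives $(1,1)$ plus the following amounts.

- A clause observer gains $2^p$ on objective 1 if its clause is satisfied.
- The observer of $x_i$ gains $2^{p-i}x_i$ on objective 1.
- The observer of $x_j$ also gains $nT$ on objective 2 if $x_j=0$.

Finally, add to one observer's first objective a constant so large that any two outcomes have ratio at least $1-1/T$ on that objective. Every table involves at most four agents.

The profile $x^*$ uniquely maximizes objective 1, so it is efficient. If $x_j^*=1$, its second component is the smallest possible. It is then a witness for every outcome, and (Yes) holds. If $x^*_j=0$, it maximizes both objectives, so $\mathcal F=\{u(x^*)\}$. A profile with $x_j=1$ then has ratio at most $1/T$ on objective 2, and (No) holds.

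With Sections A.1 and A.2, this proves Theorem 2. ∎
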